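# Superlinear and Accelerated Convergence of Conjugate Gradient Projection Methods at Solutions with Skew-Symmetric Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the conjugate parameter in the two sufficient descent frameworks of Liu, Huang, and Jiao ever provably improves the rate of convergence. Let a $C^3$ monotone equation have an interior solution with a nonsingular skew-symmetric Jacobian. We prove that five of their six methods, when restarted with a suitable period and given spectral or other sufficiently long trial steps, reach the tolerance $\epsilon$ in $O(\log\log(1/\epsilon))$ iterations from any feasible point. The reason is that they approach Craig's method. With the Fletcher–Reeves parameter, long trial steps, and a starting point near the solution, a dimension-free Chebyshev rate holds without restarts. With the parameter zero, the same line search can need $\Omega(\kappa^2\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number of the Jacobian.

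## 1. Introduction

We study the problem
$$F(x)=0,\qquad x\in\Omega, \tag{1}$$
where $\Omega\subset R^n$ is closed and convex, and $F:R^n\to R^n$ is continuous and monotone:
$$(F(x)-F(y))^T(x-y)\ge0,\qquad\forall x,y\in R^n. \tag{2}$$

Solodov and Svaiter [1] proposed to solve monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Their Newton direction was later replaced by conjugate gradient directions, which need no derivatives and only a few stored vectors [2–5]. Liu, Huang, and Jiao [6] treated two general frameworks of such directions, one extending CG_DESCENT [7] and one based on Gram–Schmidt orthogonalization [8]. They proved global convergence and tested six specific methods.

The analysis in [6] uses two properties of the direction, namely $F_k^Td_k\le-c\|F_k\|^2$ and $\|d_k\|\le C\|F_k\|$. Later rate estimates rest on conditions of the same kind. They give an $O(k^{-1/2})$ best residual, and linear convergence under an error bound or at a solution with nonsingular Jacobian; see [9, 10]. Since $d_k=-F_k$ satisfies these conditions with the best constants, such estimates cannot show any benefit from the conjugate parameter $\beta_k$. There is also a reason to doubt that a benefit exists. The iterate moves along $F(x_k+\alpha_kd_k)$ rather than along $d_k$, and with the exact line search of the classical method it does not move at all.

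So we ask: *on which problems do these algorithms behave as true conjugate gradient methods?* We show that they do so near an interior solution with a nonsingular **skew-symmetric** Jacobian. This is the case of bilinear saddle point problems and of their convex–concave perturbations of higher order. Let $m\le n/2$ be the number of distinct singular values of that Jacobian, and let $\kappa$ be its condition number. For $F\in C^3$, our results are as follows.

1. Restart Method 1, 2, 4, 5, or 6 of [6] every $N\ge m$ iterations. Use the spectral trial step from the experiments of [6], or any trial step at least a fixed multiple of $\|F_k\|^{-1/2}$. Then, from any feasible point, the error eventually decreases with R-order $3/2$ per cycle until it reaches the level of the tolerance (Theorem 7).
2. With the Fletcher–Reeves parameter, the latter trial steps, and a starting point near the solution, the residuals obey a conjugate gradient minimax bound without any restart. The constants are polynomial in $\kappa$ and independent of $n$ (Theorem 9 and Corollary 10). A restarted version is global for unconstrained problems that are uniformly close to an affine skew-symmetric one (Corollary 11).
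3. These rates can fail when $\beta_k=0$. For unconstrained strongly monotone Lipschitz problems, no direction rule is superlinear for all of the above trial steps (Section 4).

To our knowledge, these are the first superlinear and accelerated rates for conjugate gradient projection methods. The closest results concern other algorithms. Craig's method [11] is a known solver for skew-symmetric linear systems [12]. Azizian et al. [13] accelerated bilinear games by combining a difference of two values of $F$ with momentum tuned to known spectral bounds. Our comparison with a finitely terminating process follows the idea of Cohen's analysis of restarted conjugate gradient minimization [14]. Our analysis without restarts follows the idea of Greenbaum's backward analysis [15].

Section 2 states the algorithm and explains its link with Craig's method. Section 3 proves the rates. Section 4 uses three test problems to show their limits, and Section 5 concludes.

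## 2. Motivation and Algorithms

Write $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. The two frameworks of [6] are
$$d_k=-F_k+\beta_kd_{k-1}, \tag{3}$$
$$d_k=-\Big(1+\beta_k\frac{F_k^Td_{k-1}}{\|F_k\|^2}\Big)F_k+\beta_kd_{k-1}. \tag{4}$$
We consider two rules for the direction.

*Rule HS.* Let the stopping tolerance $\epsilon$ be positive, and put
$$\beta_k=\frac{F_k^Ty_{k-1}}{D_k}-\frac{\theta\|y_{k-1}\|^2}{D_k^2}F_k^Td_{k-1},\qquad D_k=\max\{\hat D_k,\epsilon\|d_{k-1}\|\}. \tag{5}$$
Here $\hat D_k$ is any convex combination of $d_{k-1}^Ty_{k-1}$, $\|F_{k-1}\|^2$, and $-F_{k-1}^Td_{k-1}$, with weights that may depend on $k$. Use either (3) with a constant $\theta>1/2$, or (4) with a constant $\theta\ge0$. This rule contains Methods 1, 2, 4, 5, and 6 of [6], including their safeguards.

*Rule FR.* Use (4) with
$$\beta_k=\|F_k\|^2/\|F_{k-1}\|^2. \tag{6}$$
This is the modified Fletcher–Reeves direction of [16]; see also [5].

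By [6, Lemmas 5 and 6], both rules give
$$F_k^Td_k\le-\tfrac12\|F_k\|^2, \tag{7}$$
and (4) gives $F_k^Td_k=-\|F_k\|^2$. The following is the model algorithm of [6], with optional restarts and a variable trial step.

**Algorithm 1.**

*Step 0.* Take $x_0\in\Omega$, $\sigma>0$, $t\in(0,1)$, $\epsilon\ge0$, and a restart period $N\in\{1,2,\dots,\infty\}$. Put $k=0$.

*Step 1.* Stop if $\|F_k\|\le\epsilon$. If $k=0$ or $k$ is a multiple of $N$, put $d_k=-F_k$. Otherwise compute $d_k$ by the chosen rule.

*Step 2.* Take a trial step $\rho_k>0$. Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha$ among $\rho_k,\rho_kt,\rho_kt^2,\dots$ for which $F(x_k+\alpha d_k)\ne0$ and
$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{8}$$

*Step 3.* Put
$$\tilde x_{k+1}=x_k-\frac{(x_k-z_k)^TF(z_k)}{\|F(z_k)\|^2}F(z_k),\qquad x_{k+1}=P_\Omega(\tilde x_{k+1}), \tag{9}$$
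where $P_\Omega$ is the projection onto $\Omega$. Increase $k$ by one and return to Step 1.

Step 2 is finite by (7) and continuity. We mainly use trial steps with
$$\rho_k\ge\rho\|F_k\|^{-1/2} \tag{10}$$
for a fixed $\rho>0$, or the spectral step [17] used in the experiments of [6],
$$\rho_k=\frac{\|x_k-x_{k-1}\|^2}{(x_k-x_{k-1})^Ty_{k-1}}. \tag{11}$$
The latter is available when $k\ge1$ and its denominator is positive.

To see the mechanism, let $\Omega=R^n$ and $F(x)=Ax$, where $A^T=-A$ is nonsingular. Then the left side of (8) does not depend on $\alpha$. Because of the factor $\|F(x_k+\alpha d_k)\|$ on the right, which goes back to Li and Li [3], steps of order $\|F_k\|^{-1/2}$ are accepted near the solution. For such long steps, $F(z_k)=F_k+\alpha_kAd_k$ is almost parallel to $Ad_k$. Letting $\alpha_k\to\infty$ in (9) suggests the recursion
$$\bar x_{j+1}=\bar x_j+\frac{\bar F_j^T\bar d_j}{\|A\bar d_j\|^2}A\bar d_j,\qquad
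\bar d_{j+1}=-\bar F_{j+1}+\frac{\|\bar F_{j+1}\|^2}{\|\bar F_j\|^2}\bar d_j, \tag{12}$$
where $\bar F_j=A\bar x_j$ and $\bar d_0=-\bar F_0$. With $B=A^TA=-A^2$, this gives
$$\bar F_{j+1}=\bar F_j-\frac{\bar F_j^T\bar d_j}{\bar d_j^TB\bar d_j}B\bar d_j .$$
Thus $\bar F_j$ and $\bar d_j$ are the gradients and directions of the linear conjugate gradient method for $B$, with exact line search. In other words, (12) is Craig's method.

We use the following classical facts [18]. As long as $\bar F_j\ne0$,
$$\bar F_j^T\bar d_j=-\|\bar F_j\|^2,\qquad \bar F_{j+1}^T\bar F_j=\bar F_{j+1}^T\bar d_j=0,\qquad\|A\bar d_j\|\le\|A\bar F_j\|. \tag{13}$$
The last inequality follows from $\bar d_j^TB\bar d_{j-1}=0$. Moreover, $\bar x_j=0$ for some $j$ not exceeding the number of distinct eigenvalues of $B$.

## 3. Convergence Analysis

**Assumption 2.** There are a point $x^*$, a nonsingular skew-symmetric matrix $A$, a radius $r\in(0,\infty]$, and numbers $\nu,M\ge0$ such that every $x$ with $\|x-x^*\|\le r$ lies in $\Omega$ and satisfies
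$$\|F(x)-A(x-x^*)\|\le\nu\|x-x^*\|+M\|x-x^*\|^3. \tag{14}$$

The absence of a quadratic term in (14) is a consequence of monotonicity.

**Lemma 3.** *Let $F\in C^3$, and let $x^*\in\operatorname{int}\Omega$ be a solution at which $F'(x^*)$ is nonsingular and skew-symmetric. Then $F''(x^*)=0$, and Assumption 2 holds with $A=F'(x^*)$ and $\nu=0$.*

*Proof.* For each $u$, the nonnegative function $x\mapsto u^TF'(x)u$ vanishes at $x^*$, so its derivative vanishes there. Hence $\Phi(u,v,w)=u^TF''(x^*)[v,w]$ is antisymmetric in its first two arguments. It is symmetric in the last two. Applying these two exchanges alternately, three times each, gives $\Phi=-\Phi$. So $F''(x^*)=0$, and Taylor's theorem yields (14). □

Dividing $F$ and $\epsilon$ by $\|A\|$ and multiplying each $\rho_k$ by $\|A\|$ does not change the iterates. Under Assumption 2 we therefore normalize
$$x^*=0,\qquad\|A\|=1.$$
We put $\kappa=\|A^{-1}\|$ and $B=A^TA$. The set $\Lambda\subset[\kappa^{-2},1]$ of eigenvalues of $B$ has $m\le n/2$ elements.

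We write $a\lesssim b$ if $a\le C\kappa^cb$, where $c$ is absolute and $C$ depends only on $\sigma,t,M,r$. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. A quantity is *small* if it is at most $1/(C\kappa^c)$ for suitable constants of this kind. All statements concern iterates that are actually generated.

The next lemma is standard [1, 6].

**Lemma 4.** *For every solution $x^*$ of (1),*
$$\|x_{k+1}-x^*\|^2\le\|\tilde x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|\tilde x_{k+1}-x_k\|^2, \tag{15}$$
$$\sigma\alpha_k^2\|d_k\|^2\le\|\tilde x_{k+1}-x_k\|\le\|x_k-x^*\|. \tag{16}$$

*Proof.* The point $\tilde x_{k+1}$ is the projection of $x_k$ onto the half-space $\{x:F(z_k)^T(x-z_k)\le0\}$, which contains $x^*$ by (2). Together with the nonexpansiveness of $P_\Omega$, this gives (15) and the second inequality in (16). The first inequality in (16) is (8). □

We now compare one iteration with the first formula in (12). Define
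$$\eta_k=\|x_k\|^{1/2}+\frac1{\rho_k}+\nu\rho_k. \tag{17}$$

**Lemma 5.** *Let Assumption 2 hold. Suppose that $\|Ad_k\|\le2\|F_k\|$ and that $\eta_k$ is small. Then $\|x_k\|\asymp\|F_k\|\asymp\|d_k\|\asymp\|Ad_k\|$, and*
$$\|F_k-Ax_k\|+\|F_{k+1}-Ax_{k+1}\|\lesssim\eta_k\|x_k\|, \tag{18}$$
$$\Big\|x_{k+1}-x_k-\frac{F_k^Td_k}{\|Ad_k\|^2}Ad_k\Big\|\lesssim\eta_k\|x_k\|. \tag{19}$$
*Moreover, there is a constant $K_0\lesssim1$ such that*
$$1/\alpha_k\le K_0\eta_k,\qquad\|x_{k+1}\|\le(1-1/K_0)\|x_k\|. \tag{20}$$

*Proof.* We have $\nu=(\nu\rho_k)(1/\rho_k)\le\eta_k^2$ and $\|x_{k+1}\|\le\|x_k\|\le\eta_k^2$. So (14) gives (18), and hence $\|F_k\|\asymp\|x_k\|$. By (7) and the hypothesis, $\frac12\|F_k\|\le\|d_k\|\le2\kappa\|F_k\|$. This proves the norm equivalences.

Call $\alpha$ admissible if $0<\alpha\le\rho_k$ and $\sigma\alpha^2\|d_k\|^2\le\|x_k\|$. By (16), $\alpha_k$ is admissible. For admissible $\alpha$, the point $z=x_k+\alpha d_k$ satisfies both $\|z\|\lesssim\|x_k\|^{1/2}$ and $\|z\|\lesssim(1+\rho_k)\|x_k\|$. In particular $\|z\|\le r$. Use the first bound in the cubic term of (14) and the second in the linear term. This gives
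$$F(z)=F_k+\alpha Ad_k+e,\qquad\|e\|\lesssim\eta_k\|x_k\|. \tag{21}$$
Since $d_k^TAd_k=0$, it follows that
$$|F(z)^Td_k-F_k^Td_k|\lesssim\eta_k\|x_k\|^2. \tag{22}$$

So the left side of (8) is at least $\frac14\|F_k\|^2$, while the right side is $\lesssim\alpha(1+\alpha)\|x_k\|^3$. Consequently there is $\gamma\in(0,1)$, with $1/\gamma\lesssim1$, such that every positive $\alpha\le\min\{\rho_k,\gamma\|x_k\|^{-1/2}\}$ is admissible and passes the test in Step 2. Thus $\alpha_k\ge\min\{\rho_k,t\gamma\|x_k\|^{-1/2}\}$, which proves the first part of (20).

Put $g=F(z_k)/\alpha_k$. By (21) and the bound on $1/\alpha_k$, we have $\|g-Ad_k\|\lesssim\eta_k\|x_k\|$. Also $\tilde x_{k+1}\in\Omega$ by (15), so
$$x_{k+1}=\tilde x_{k+1}=x_k+\frac{F(z_k)^Td_k}{\|g\|^2}\,g .$$
Together with (22), this proves (19) and $\|x_k\|\lesssim\|\tilde x_{k+1}-x_k\|$. The second part of (20) now follows from (15). □

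In the next two theorems, the constants may also depend on $m$ and $\theta$.

**Theorem 6.** *Let Assumption 2 hold with $\nu=0$, and use Rule HS or Rule FR with $N\ge m$. There is a constant $C$, independent of $x_0$, $\epsilon$, and the trial steps, such that for $k=0$ and for every later restart index $k$,*
$$\|x_{k+m}\|\le C\Big[\Big(\|x_k\|^{1/2}+\max_{k\le j<k+m}\rho_j^{-1}\Big)\|x_k\|+\epsilon\Big]. \tag{23}$$

*Proof.* We may take $k=0$. Let $\omega$ denote the square bracket, and suppose that $\|x_m\|>C\omega$. By (15), $\|x_j\|>C\omega$ for all $j\le m$. For $j<m$ we have $\eta_j\|x_0\|\le\omega$, so $\eta_j<1/C$. For large $C$, (14) gives $\|F_j-Ax_j\|\le M\omega$ for $j\le m$.

Run (12) from $\bar x_0=x_0$. We prove by induction that
$$x_j-\bar x_j=O(\omega)\quad(j\le m),\qquad d_j-\bar d_j=O(\omega)\quad(j<m), \tag{24}$$
with implied constants independent of $C$, provided that $C$ is large enough. This forces $\bar x_j\ne0$ for every $j\le m$, which contradicts the finite termination of (12).

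The case $j=0$ is clear. Assume (24) for some $j<m$. Then $F_j-\bar F_j=O(\omega)$ and, for large $C$, $\|\bar x_j\|\ge\frac12\|x_j\|$. Put
$$s=\|\bar F_j\|,\qquad\zeta=\omega/s\le2\kappa/C .$$
By (13), $\|A\bar d_j\|\le s\le\|\bar d_j\|\le\kappa s$. So for large $C$ we have $\|Ad_j\|\le2\|F_j\|$, and Lemma 5 applies.

The map $(f,d)\mapsto(f^Td)Ad/\|Ad\|^2$ has a bounded derivative wherever $\|f\|/\|d\|$ is bounded. This includes the segment from $(\bar F_j,\bar d_j)$ to $(F_j,d_j)$. Hence (19) gives $x_{j+1}-\bar x_{j+1}=O(\omega)$, and therefore $F_{j+1}-\bar F_{j+1}=O(\omega)$.

Suppose now that $j+1<m$. The vectors $F_j$, $F_{j+1}$, and $d_j$ are $O(s)$, so (13) gives
$$F_{j+1}^TF_j=O(\zeta s^2),\qquad F_{j+1}^Td_j=O(\zeta s^2).$$
Each of $d_j^Ty_j$, $\|F_j\|^2$, and $-F_j^Td_j$ equals $s^2(1+O(\zeta))$. Since $\epsilon\le\omega$, we also have $\epsilon\|d_j\|=O(\zeta s^2)$. Thus $D_{j+1}=s^2(1+O(\zeta))$, and under either rule
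$$\beta_{j+1}=\frac{\|F_{j+1}\|^2}{s^2}+O(\zeta)=\frac{\|\bar F_{j+1}\|^2}{s^2}+O(\zeta).$$
It follows that $-F_{j+1}+\beta_{j+1}d_j=\bar d_{j+1}+O(\omega)$, which settles the case (3). The additional term in (4) has norm
$$|\beta_{j+1}|\frac{|F_{j+1}^Td_j|}{\|F_{j+1}\|}\le\frac{\|F_{j+1}\|\,|F_{j+1}^Td_j|}{s^2}+O(\zeta)\|d_j\|=O(\omega).$$
This completes the induction. □

**Theorem 7.** *Let $F\in C^3(R^n)$ be monotone, and let $x^*\in\operatorname{int}\Omega$ be a solution with a nonsingular skew-symmetric Jacobian. Use Rule HS or Rule FR with $m\le N<\infty$, and let each trial step satisfy (10) or (11). For every $x_0\in\Omega$ there are $j_0$ and $C$, independent of $\epsilon$, such that*
$$\|x_{(j_0+i)N}-x^*\|\le\max\big\{2^{-(3/2)^i},\,C\epsilon\big\},\qquad i\ge0. \tag{25}$$
*As $\epsilon\downarrow0$, Algorithm 1 stops within $N\log_{3/2}\log(1/\epsilon)+O(1)$ iterations.*

*Proof.* The iterates remain in the ball $\|x\|\le\|x_0\|$. On this ball, Lemma 3 gives $F(x)=O(\|x\|)$ and $F'(x)-A=O(\|x\|^2)$. Since $A$ is skew-symmetric, the denominator in (11) is $O(\|x_{k-1}\|^2\|x_k-x_{k-1}\|^2)$. Thus both kinds of trial step satisfy
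$$1/\rho_k=O\big(\|x_k\|^{1/2}+\|x_{k-1}\|^2\big), \tag{26}$$
where $x_{-1}=x_0$. In particular, they are bounded away from zero. Put $\ell_j=\|x_{jN}\|$. Theorem 6, (15), and (26) give
$$\ell_{j+1}\le C_1\big[(\ell_j^{1/2}+\ell_{j-1}^2)\ell_j+\epsilon\big],\qquad j\ge1. \tag{27}$$

Choose $\gamma\in(0,1)$ with $4C_1\gamma^{1/2}\le1$. By (26), we may take $\gamma$ so small that Lemma 5 applies at the index $jN$ whenever $\ell_{j-1}\le\gamma$.

The zero set of a continuous monotone map on $R^n$ is convex, and $0$ is an isolated zero. So it is the only zero. Hence $\|F\|$ has a positive lower bound on the compact set $\gamma/2\le\|x\|\le\|x_0\|$. By uniform continuity, all steps below a fixed positive number pass the test in Step 2 on this set when $d=-F(x)$. By Lemma 4, every restart iteration in this set reduces $\|x\|^2$ by a fixed amount. Therefore $\ell_{j_0-1}\le\gamma/2$ for some $j_0$ independent of $\epsilon$, unless the algorithm has already stopped.

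Put $q_i=\gamma\,2^{-(3/2)^i}$ for $i\ge-1$. Then $\ell_{j_0-1}\le q_{-1}$, $\ell_{j_0}\le q_0$, and $q_{i-1}^2\le q_i^{1/2}$. As long as $\ell_{j_0+i+1}>2C_1\epsilon$, induction in (27) gives
$$\ell_{j_0+i+1}\le2C_1(q_i^{1/2}+q_{i-1}^2)q_i\le4C_1q_i^{3/2}\le q_{i+1}.$$
Since $\ell_j$ is nonincreasing, (25) follows.

Thus $\ell_j=O(\epsilon)$ after $\log_{3/2}\log(1/\epsilon)+O(1)$ cycles. By (20), a bounded number of further cycles gives $\|F_k\|\le\epsilon$. □

The choice $N=n/2$ is always allowed in Theorem 7, and no spectral information is needed. When $m$ is large, however, a bound independent of the dimension is more useful.

To obtain one, we view an inexact three-term recurrence as an exact one for a larger operator, as Greenbaum did [15]. Related augmented models are due to Paige [19] and to Chen [20], whose model is close to a direct sum of copies of the matrix. We prove the form needed here, in which the local errors enter only through their sum.

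**Lemma 8.** *Let $B$ be a symmetric matrix, let $v_0,\dots,v_k$ be unit vectors, and let $a_j,b_j$ $(0\le j<k)$ be real. Taking terms with index $-1$ to be zero, put*
$$f_j=Bv_j-b_{j-1}v_{j-1}-a_jv_j-b_jv_{j+1},\qquad c_j=b_jv_j^Tv_{j+1}.$$
*There are a bounded self-adjoint operator $T$ on a Hilbert space and orthonormal vectors $e_0,\dots,e_k$ such that*
$$Te_j=b_{j-1}e_{j-1}+a_je_j+b_je_{j+1},\qquad0\le j<k, \tag{28}$$
*and every point of the spectrum of $T$ is within $\sum_{j<k}(3\|f_j\|+4|c_j-c_{j-1}|)$ of an eigenvalue of $B$.*

*Proof.* For a square-summable sequence $Y=(Y_1,Y_2,\dots)$ in $R^n$, put $Q_{-1}(Y)=\sum_lY_l^TBY_l$. For $0\le j<k$ and $s=(s_0,\dots,s_j)\in R^{j+1}$, define the bounded quadratic form
$$\begin{aligned}Q_j(s,Y)={}&\sum_{i\le j}a_is_i^2+2\sum_{i<j}b_is_is_{i+1}+2b_js_jv_{j+1}^TY_1\\&+\sum_{l\ge1}\Big[Y_l^TBY_l+2b_j(v_j^TY_l)\,v_{j+1}^T(Y_{l+1}-Y_l)\Big].\end{aligned}$$

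We compare $Q_j$ with $Q_{j-1}$. Write $Y_l=\tau_lv_j+q_l$ with $q_l\perp v_j$, and put $\Delta_l=\tau_{l+1}-\tau_l$. Map $(s,Y)$, where $s=(s_0,\dots,s_{j-1})$, to
$$s'=(s_0,\dots,s_{j-1},\tau_1),\qquad Y_l'=\tau_{l+1}v_j+q_l .$$
This is a surjective linear isometry. Expanding the two forms and shifting the index in the terms containing $b_j$, we obtain
$$\begin{aligned}Q_j(s',Y')-Q_{j-1}(s,Y)={}&(a_j-v_j^TBv_j)\tau_1^2+2\sum_l\Delta_lq_l^TBv_j\\&-2\sum_l\Delta_l(b_jv_{j+1}^Tq_l+c_j\tau_{l+1})\\&-2\sum_l\Delta_l(b_{j-1}v_{j-1}^Tq_l+c_{j-1}\tau_l).\end{aligned}$$
Now $2\sum\Delta_l\tau_{l+1}=\sum\Delta_l^2-\tau_1^2$ and $2\sum\Delta_l\tau_l=-\sum\Delta_l^2-\tau_1^2$. So the difference equals
$$-(f_j^Tv_j)\tau_1^2+2\sum_l\Delta_lf_j^Tq_l-(c_j-c_{j-1})\sum_l\Delta_l^2 .$$
Since $\sum\Delta_l^2\le4\sum\tau_l^2$, its modulus is at most $(3\|f_j\|+4|c_j-c_{j-1}|)\|Y\|^2$.

Let $T$ be the operator of $Q_{k-1}$. Composing the isometries shows that $T$ is unitarily equivalent to a self-adjoint perturbation of $B\oplus B\oplus\cdots$, and that the perturbation has norm at most the stated sum. This proves the spectral assertion. Finally, let $e_0,\dots,e_{k-1}$ be the coordinate vectors of $s$, and let $e_k$ have $s=0$ and $Y=(v_k,0,0,\dots)$. Then (28) is read off from $Q_{k-1}$. □

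**Theorem 9.** *Let Assumption 2 hold, and use Rule FR. There is a constant $K\lesssim1$ with the following property. If $k\le N$ and*
$$K\sum_{j<k}\eta_j\le\delta\le\frac1{2\kappa^2}, \tag{29}$$
*then Lemma 5 applies at every index $j<k$, and*
$$\|F_k\|\le2\kappa\|F_0\|\min_{\substack{\deg p\le k\\p(0)=1}}\ \max_{\operatorname{dist}(\lambda,\Lambda)\le\delta}|p(\lambda)|, \tag{30}$$
*where $\lambda$ is real. In particular, with $\kappa_\delta=\big((1+\delta)/(\kappa^{-2}-\delta)\big)^{1/2}\le\sqrt3\,\kappa$,*
$$\|F_k\|\le4\kappa\Big(\frac{\kappa_\delta-1}{\kappa_\delta+1}\Big)^k\|F_0\|. \tag{31}$$

*Proof.* We assume $F_k\ne0$. Otherwise the bounds are trivial, and the first assertion uses only the part of the argument with indices below $k$. Put
$$\phi_j=\|F_j\|,\quad u_j=-\frac{d_j}{\phi_j^2},\quad h_j=\|Au_j\|^2,\quad\xi_j=F_j^Tu_{j-1}.$$
Quantities with index $-1$ are zero. Within this proof, $d_k$ is defined by Rule FR even if the algorithm stops or restarts at $k$. Equations (4) and (6) become
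$$u_j=u_{j-1}+(1-\xi_j)\frac{F_j}{\phi_j^2},\qquad F_j^Tu_j=1. \tag{32}$$
Define also
$$w_j=Bu_j-h_j(F_j-F_{j+1}),\quad c_j=-h_jF_j^TF_{j+1},\quad E_j=\phi_j^2u_j^TBu_{j-1}.$$
In the exact process (12), all of $\xi_j,w_j,c_j,E_j$ vanish.

*Bounds on the directions.* We prove by induction that $\pi_j:=\phi_j\|Au_j\|\le2$, which is the condition $\|Ad_j\|\le2\|F_j\|$ of Lemma 5. Clearly $\pi_0\le1$. Suppose that $j<k$ and $\pi_i\le2$ for all $i\le j$. For $K$ large, (29) makes each $\eta_i$ small, so Lemma 5 applies at these indices. It gives
$$\|u_i\|\asymp\phi_i^{-1},\quad h_i\asymp\phi_i^{-2},\quad\phi_{i+1}\lesssim\phi_i,\quad|c_i|\lesssim1 .$$
Multiplying the vector in (19) by $A$ and using (18), we get $\|w_i\|\lesssim\eta_i/\phi_i$. Since $u_i^Tw_i=h_i\xi_{i+1}$, it follows that $|\xi_{i+1}|\lesssim\eta_i$. By (32), $\phi_{i+1}\|u_{i+1}\|\lesssim1$.

Take inner products of $Bu_i=h_i(F_i-F_{i+1})+w_i$ with $u_{i+1}$ and with $u_{i-1}$. Using (32), we find
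$$\begin{aligned}E_{i+1}&=-(1-\xi_{i+1})c_i+\phi_{i+1}^2w_i^Tu_{i+1},\\E_i&=-(1-\xi_i)c_i+\phi_i^2h_i(\xi_i-\xi_{i+1})+\phi_i^2w_i^Tu_{i-1}.\end{aligned}$$
Hence $|E_{i+1}+c_i|\lesssim\eta_i$ and $|E_i+c_i|\lesssim\eta_i+\eta_{i-1}$. As $E_0=c_{-1}=0$, we conclude that
$$|c_i-c_{i-1}|\lesssim\eta_i+\eta_{i-1},\qquad|E_{j+1}|\lesssim\sum_{i\le j}\eta_i. \tag{33}$$

None of the implied constants depends on $j$ or $K$. So a fixed $K\lesssim1$ in (29) ensures $|E_{j+1}|\le1$ and $|\xi_{j+1}|\le\frac12$. By (32),
$$\pi_{j+1}^2=E_{j+1}+(1-\xi_{j+1})(Au_{j+1})^TAF_{j+1}\le1+\tfrac32\pi_{j+1}.$$
Thus $\pi_{j+1}\le2$, and the induction is complete.

*The exact model.* Put
$$v_j=F_j/\phi_j,\qquad a_j=\phi_j^2(h_j+h_{j-1}),\qquad b_j=-h_j\phi_j\phi_{j+1}.$$
The numbers $c_j$ above are then those of Lemma 8. Multiplying the first equation in (32) by $\phi_jB$ shows that
$$f_j=\xi_jBv_j+\phi_j(w_j-w_{j-1}),\qquad\text{so}\qquad\|f_j\|\lesssim\eta_j+\eta_{j-1}.$$
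By (33), after enlarging $K$, Lemma 8 provides an operator $T$ whose spectrum lies within $\delta$ of $\Lambda$. In particular, $T$ is positive definite with condition number at most $\kappa_\delta^2$.

Put $g_j=\phi_je_j$ and $\mathcal K=\operatorname{span}\{e_0,\dots,e_{k-1}\}$. Equation (28) reads
$$Tg_j/\phi_j^2=h_j(g_j-g_{j+1})-h_{j-1}(g_{j-1}-g_j).$$
Summation shows that $g_j-g_{j+1}\in T\mathcal K$ for $j<k$, so $g_k\in g_0+T\mathcal K$. Since $g_k\perp\mathcal K$, the vector $g_k$ minimizes $\langle g,T^{-1}g\rangle$ on this affine space. By (28), the space contains $p(T)g_0$ for every polynomial $p$ in (30). Therefore
$$\phi_k=\|g_k\|\le\kappa_\delta\|p(T)\|\,\phi_0,$$
which proves (30). The scaled Chebyshev polynomial of $[\kappa^{-2}-\delta,1+\delta]$ gives (31). □

**Corollary 10.** *Let Assumption 2 hold with $\nu=0$. Use Rule FR, $N=\infty$, and trial steps satisfying (10). There is $K'\lesssim1+1/\rho$ such that, if $\delta:=K'\|x_0-x^*\|^{1/2}\le1/(2\kappa^2)$, then (30) and (31) hold for every $k$.*

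*Proof.* For $K'$ large, the hypothesis gives $\|x_0\|\le\min\{1,r\}$, and then $\eta_j\lesssim(1+1/\rho)\|x_j\|^{1/2}$ for all $j$. Condition (29) holds for $k=0$. If it holds for $k$, then (20) gives $\|x_j\|\le(1-1/K_0)^j\|x_0\|$ for $j\le k$. Hence
$$\sum_{j\le k}\eta_j\lesssim(1+1/\rho)\|x_0\|^{1/2}$$
uniformly in $k$. For a suitable fixed $K'$, this is (29) for $k+1$. □

The constant trial step of the model algorithm in [6] also suffices for acceleration, and the skew symmetry need only be approximate.

**Corollary 11.** *Let Assumption 2 hold with $M=0$ and $r=\infty$. Use Rule FR, $N=\lceil2\kappa\ln(4\kappa)\rceil$, and $\rho_k\equiv\rho$. There is $\rho_*=C\kappa^c$, with $c$ absolute and $C$ depending only on $t$, such that the conditions*
$$\rho\ge\rho_*,\qquad\nu\le\rho^{-2},\qquad\sigma\|x_0-x^*\|\le\rho^{-2}$$
*imply $\|F_k\|\le4\kappa e^{-k/(2\kappa)}\|F_0\|$ for every $k$. For fixed $t$, each iteration uses $O(1+\log\kappa)$ evaluations of $F$.*

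*Proof.* Replace $x$ by $\sigma x$ and $F$ by $\sigma F(\cdot/\sigma)$. This changes $\sigma$ to $1$ and preserves $A$, $\nu$, and all step sizes. Then $\eta_j\le3/\rho$ for every $j$.

If $\rho\ge6KN\kappa^2$, Theorem 9 applies within each cycle with $\delta=1/(2\kappa^2)$. It gives
$$\|F_{jN+i}\|\le4\kappa e^{-i/\kappa}\|F_{jN}\|,\qquad0\le i\le N.$$
Since $4\kappa e^{-N/\kappa}\le e^{-N/(2\kappa)}$, the rate follows. By (20), $\alpha_k\ge\rho/(3K_0)$, which bounds the number of backtracking steps. □

These results also cover every solvable affine equation with a singular skew-symmetric matrix $A\neq0$ and $\Omega=R^n$, and hence all solvable unconstrained bilinear saddle point problems. Indeed, the algorithm stays in $x_0+\operatorname{range}A$, and $A$ is nonsingular on its range. In this case $m$ and $\kappa$ refer to the nonzero singular values.

## 4. Test Problems

We treat three problems analytically, all with $\Omega=R^n$. Let $J$ denote the rotation of the plane through a right angle.

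**Problem 12.** Let $F(x)=Jx$ on $R^2$, and take $N=m=1$.

Here $x_{k+1}$ is the projection of $x_k$ onto the line spanned by $z_k=x_k-\alpha_kJx_k$. By (16), $\alpha_k^2\le1/(\sigma\|x_k\|)$. So, for all trial steps,
$$\|x_{k+1}\|=\frac{\|x_k\|}{\sqrt{1+\alpha_k^2}}\ge\frac{\|x_k\|^{3/2}}{\sqrt{\|x_k\|+1/\sigma}}.$$
Thus the order $3/2$ in Theorem 7 cannot be increased in general.

The second problem shows that long trial steps alone do not produce the rates of Section 3.

**Problem 13.** Let $F(x)=Ax$ on $R^4$, where $A=\operatorname{diag}(J/\kappa,J)$ and $\kappa\ge2$. Choose $x_0\ne0$ so that the two blocks of $F_0$ have equal norm.

**Proposition 14.** *In Problem 13, take $d_k=-F_k$ for all $k$ and any trial steps satisfying (10). If $\|x_0\|$ is sufficiently small, then*
$$\|F_k\|\ge(1-3\kappa^{-2})^k\|F_0\|/\sqrt2\qquad\text{for every }k.$$

*Proof.* Lemma 5 applies at every index. Put $\chi_k=\alpha_k^{-2}$. By (10) and (20), $\sum_k\chi_k\lesssim(1+1/\rho)^2\|x_0\|$.

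Let $w_k$ be the squared norm of the second block of $F_k$ divided by that of the first, and put
$$q_k=\frac{\|AF_k\|^2}{\|F_k\|^2}=\frac{\kappa^{-2}+w_k}{1+w_k}.$$
From (9),
$$F_{k+1}=F_k-\frac{BF_k+AF_k/\alpha_k}{\chi_k+q_k}.$$
The squared norm of the block on which $B=\lambda I$ is therefore multiplied by
$$\frac{(\chi_k+q_k-\lambda)^2+\lambda\chi_k}{(\chi_k+q_k)^2},\qquad\lambda\in\{\kappa^{-2},1\}. \tag{34}$$

With $\chi_k=0$, formula (34) would give $w_{k+1}=1/w_k$. If $w_k\in[\frac12,2]$, both numbers $|q_k-\lambda|$ are at least $\frac14$. So, for $\chi_k\le\frac18$, we have $|\ln w_{k+1}+\ln w_k|\le C\chi_k$ with an absolute constant $C$. Since $w_0=1$, induction gives $w_k\in[\frac12,2]$ for all $k$ when $\|x_0\|$ is small enough. Then $q_k\ge\frac13$, and by (34) the norm of the first block is multiplied by at least $1-3\kappa^{-2}$ at every step. □

With the same problem, starting point, and line search, Rules HS and FR with $N=2$ need only $O(\log\log(1/\epsilon))$ iterations by Theorem 7. The choice $\beta_k=0$ needs $\Omega(\kappa^2\log(1/\epsilon))$ iterations as $\epsilon\downarrow0$.

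The last problem includes symmetric positive definite linear systems, for which the conjugate gradient method was originally designed.

**Problem 15.** Let $F$ be $L$-Lipschitz and strongly monotone with modulus $\mu>0$, and let $F(0)=0$.

**Proposition 16.** *In Problem 15, let $d_k$ be any direction with $F_k^Td_k<0$, and let $\hat\rho>0$. At least one of the trial steps $\hat\rho$ and $\hat\rho/\sqrt t$ gives*
$$\|x_{k+1}\|\ge\frac\mu L\,\frac{1-\sqrt t}{1+\sqrt t}\,\|x_k\|.$$

*Proof.* The two backtracking grids are interlaced. So the accepted steps, ordered as $\alpha<\alpha'$, have ratio $q=\alpha/\alpha'\le\sqrt t$. The corresponding trial points satisfy $(1-q)x_k=z-qz'$. Hence one of them has norm at least $\|x_k\|(1-\sqrt t)/(1+\sqrt t)$. For that choice, (9) gives
$$L\|z_k\|\,\|x_{k+1}\|\ge F(z_k)^Tx_{k+1}=F(z_k)^Tz_k\ge\mu\|z_k\|^2,$$
and the assertion follows. □

If $\hat\rho$ satisfies (10), then so does $\hat\rho/\sqrt t$. Thus no direction rule has the guarantee of Theorem 7 on Problem 15.

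This yields a characterization for $F(x)=Ax$ with $A$ normal, nonsingular, and monotone. For either rule and any finite $N\ge n/2$, the $O(\log\log(1/\epsilon))$ bound holds for all starting points and all trial steps satisfying (10) *if and only if $A$ is skew-symmetric*. Sufficiency is Theorem 7. For necessity, suppose $A+A^T\ne0$. Its range is invariant under $A$, and $A$ is strongly monotone there. Both frameworks preserve this subspace, so Proposition 16 applies to starting points in it.

## 5. Conclusions

Near an interior solution with a nonsingular skew-symmetric Jacobian, the line search (8) accepts long steps. The hyperplane projection then performs an almost exact line search for the normal equations. For $C^3$ maps and sufficiently long trial steps, this gives order $3/2$ per cycle for restarted versions of five methods of [6], and a local Chebyshev rate for Rule FR without restarts. Proposition 14 shows that the conjugate parameter is needed for this gain.

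We have not treated solutions on the boundary of $\Omega$, Method 3 of [6], or the asymptotic rate of Rule HS without restarts. We have also not optimized the powers of $\kappa$ in the smallness conditions.
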